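# Clock-free prescribed-time stabilization of Bellman operators under a local geometric convergence condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mo, Qin and Dasgupta recently stabilized the continuous-time generalized adaptive Bellman-Ford algorithm (GABF) before a prescribed time $T_p$, using a common gain that diverges at $T_p$. Their settling time can be arbitrarily close to $T_p$, and they left general Bellman operators open. This paper gives a continuous, time-invariant, distributed strategy that reaches the fixed point exactly by $0.98\,T_p$, from every initial state and on directed graphs of every size. It applies to continuous operators that have arbitrarily large trapping boxes and whose clipped value iteration converges geometrically at a locally known rate. These include GABF with continuous, nondecreasing, progressive kernels, solvable stochastic shortest path problems and games with positive costs, and all maximum-norm contractions. Each node uses one auxiliary state and one local parameter. Within natural classes of time-invariant strategies, neither can be removed. If the time-varying gain is restored, the local parameter is unnecessary and the margin before $T_p$ remains independent of the initial state.

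## 1 Introduction

Consensus protocols drive the states of a network to a common value. The distributed biased min-consensus protocol (DBMC) instead drives each state to the node's distance from a source set (Zhang & Li 2017). For overestimated initial states, a time-varying gain makes DBMC converge at a user-defined time (Mo & Wang 2024). Its discrete-time relatives terminate after a number of steps that depends on the graph and the initial states (Mo et al. 2022, Miller et al. 2025).

The generalized adaptive Bellman-Ford algorithm (GABF) replaces the addition of edge weights by a general kernel. The closest work to ours is Theorem 6 of Mo et al. (2026). For Lipschitz, strictly increasing, progressive kernels, it gives exact convergence from any initial state at some time $T_p^*<T_p$. Three restrictions remain. First, the nodes need a common clock, and the gain is switched off at $T_p$. Second, the margin $T_p-T_p^*$ can be exponentially small in the initial error, and the gain exponentially large (Section 4.1). Third, the proof settles the nodes in the order of their optimal costs. This fails for stochastic problems, where a node may depend on nodes of larger cost. Those authors pose as an open problem a theory connecting geometric convergence of value iteration with prescribed-time stabilization.

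Other continuous-time results do not supply this connection. The flow $\dot x=\mathcal T(x)-x$ converges only asymptotically (Borkar & Soumyanath 1997, De La Vega & Farahmand 2026). Fixed-time stability (Polyakov 2012) has been obtained for nonlinear equations by flows that use the norm of the whole residual, with bounds involving global constants (Arefizadeh et al. 2026). Predefined-time protocols without a common clock are known for consensus (Aldana-López et al. 2019).

This paper lets the network generate its own gains. A node with a large state raises a gain, which spreads to the nodes that depend on it. At every scale, a node then either has a large gain or lies in an exponentially short interval determined by value iteration. In both cases it completes a further step of value iteration very quickly, and the times of all the steps have a finite sum. The contributions are as follows.

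- Under Assumptions 1 and 2, a continuous time-invariant strategy converges exactly by $0.98\,T_p$, uniformly in the graph and the initial state (Theorem 2). The operator need not be monotone or Lipschitz. For GABF, solvable positive-cost stochastic problems and contractions, the formula is the same and each node tunes it from its own data (Theorem 1).
- With the time-varying gain of Mo et al. (2026), no local tuning is needed. Their conclusion then extends to all these operators, and to stochastic shortest path problems under the classical assumptions, with $T_p^*$ independent of the initial state (Theorem 3).
- Two lower bounds show why the time-invariant strategy needs its auxiliary state and its local parameter (Section 4).

Several ingredients are borrowed. Nested boxes come from asynchronous iteration (Bertsekas 1983), fractional powers from finite-time stability (Bhat & Bernstein 2000), and the change of time from Orlov (2022). Dynamic gains are a standard substitute for global information (Li et al. 2013), and ours spread by max-consensus. To our knowledge, their combination and the induction over scales are new.

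Section 2 gives the preliminaries and Section 3 the control strategies. Section 4 analyzes three examples, and Section 5 concludes.

## 2 Preliminaries

Consider a finite directed graph with non-source nodes $V=\{1,\dots,n\}$ and a set $S$ of sources, whose states are constants. Node $i$ reads the states of its out-neighbors $\mathcal N(i)$. Let $\mathcal N^k(i)$ be the set of nodes reachable from $i$ by at most $k$ edges within $V$, including $i$. A *box* is a product of nonempty compact intervals, and $|I|$ is the length of an interval $I$. Vector inequalities are componentwise.

A *Bellman operator* here is a map $\mathcal T:\mathbb R^n\to\mathbb R^n$ whose component $\mathcal T_i$ depends only on the coordinates in $\mathcal N^1(i)$. The residual of node $i$ is $\hat x_i=x_i-\mathcal T_i(x)$. GABF corresponds to

$$\mathcal T_i(x)=\min_{j\in\mathcal N(i)}f_i(x_j,w_{ij}).\tag{1}$$

For (1), the strategy of Mo et al. (2026) is

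$$\dot x_i=-\bar\eta(t)\big(\beta_1\hat x_i^{\,p}+\beta_2\hat x_i^{\,q}\big),\qquad \bar\eta(t)=\gamma+\frac{2(1+h)}{T_p-t}\quad(t<T_p),\tag{2}$$

with $\bar\eta(t)=0$ for $t\ge T_p$. The constants are positive, and $p<1<q$ are ratios of odd integers.

**Assumption 1.** $\mathcal T$ is continuous, and every bounded set lies in a *trapping box*, that is, a box that $\mathcal T$ maps into its interior.

By Brouwer's theorem, $\mathcal T$ then has a fixed point $x^*$.

**Definition 1.** For $c\ge1$, let $\Pi_c$ be the projection of $\mathbb R$ onto $[-c,c]$. *Clipped value iteration* is the sequence of boxes $B^k(c)=\prod_iB_i^k(c)$ given by

$$B_i^0(c)=[-c,c],\qquad B_i^{k+1}(c)=\Pi_c\big(\mathcal T_i(B^k(c))\big).$$

Every fixed point in $[-c,c]^n$ lies in all these boxes. If $\mathcal T$ is monotone, the lower and upper corners of $B^k(c)$ are the $k$-th clipped iterates of $-c\mathbf 1$ and $c\mathbf 1$.

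Fix an increasing bijection $H:[1,\infty)\to[8,\infty)$ with $H(c)\ge8c$. All our applications use $H(c)=8c^2$.

**Assumption 2.** There are numbers $\kappa_i\ge1$ such that, for all $i\in V$, $k\ge0$ and $c\ge\max_{j\in\mathcal N^k(i)}\kappa_j$,

$$|B_i^k(c)|\le H(c)\,e^{-k/H(c)}.\tag{3}$$

**Remark 1.** The rate in (3) may deteriorate as $c$ grows, as it does for shortest paths. Node $i$ will use only $H$ and its own $\kappa_i$. It needs no bound on $n$, $x^*$, $x(0)$ or $\bar\kappa=\max_j\kappa_j$.

## 3 Prescribed-time stabilization

We first identify operators that satisfy the assumptions, and then present two strategies. Proofs not given here are in the Appendix.

### 3.1 The admissible Bellman operators

Consider three classes of continuous operators, with constants $\zeta_i>0$.

**(a) GABF.** $\mathcal T$ is given by (1), and every node has a path to $S$. Each $f_i(\cdot,w_{ij})$ is continuous and nondecreasing on $\mathbb R$, and $f_i(a,w_{ij})\ge a+\zeta_i$.

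**(b) Scalable operators.** For some $z\in\mathbb R^n$, the map $F(y)=\mathcal T(z+y)-z$ is monotone and has a fixed point. For $a\ge0$, $y\ge0$ and $\theta\in[0,1]$, it satisfies

$$F_i(-a\mathbf 1)\ge\zeta_i-a,\qquad F_i(\theta y)\ge\theta F_i(y)+(1-\theta)\zeta_i.\tag{4}$$

The second inequality is a quantitative form of the scalability of Yates (1995).

**(c) Contractions.** $|\mathcal T_i(x)-\mathcal T_i(y)|\le(1-\zeta_i)\|x-y\|_\infty$ for all $x,y$.

**Theorem 1.** *Every operator in (a), (b) or (c) satisfies Assumptions 1 and 2 with $H(c)=8c^2$ and $\kappa_i=\max\{1,1/\zeta_i,|z_i|\}$, where $z=0$ in (a) and (c).*

Class (a) drops the Lipschitz and strict monotonicity requirements of Mo et al. (2026). A kernel defined on a half-line is extended to the left by a constant. Class (c) contains discounted decision processes and games with costs of either sign. Class (b), with $z=0$, contains

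$$\mathcal T_i(x)=\inf_u\sup_v\Big\{g_i(u,v)+\sum_{j\in V}p_{ij}(u,v)x_j\Big\}\tag{5}$$

whenever $p_{ij}\ge0$, $\sum_jp_{ij}\le1$, the costs are bounded with $g_i\ge\zeta_i$, and the problem is *solvable*, meaning that a fixed point exists. This covers stochastic shortest path (SSP) problems and zero-sum games with positive costs. In all these cases $\kappa_i$ is read off from $\mathcal T_i$ alone.

**Remark 2.** Consider an SSP problem with finitely many actions and costs of either sign. The classical assumptions are that some stationary policy reaches $S$ almost surely from every node, and that every stationary policy failing to do so has cost $+\infty$ from some node. They imply that $\mathcal T$ has a fixed point (Bertsekas & Tsitsiklis 1996, Proposition 2.1).

A stationary policy has cost $+\infty$ from some node exactly when it has a recurrent class of positive mean cost. There are finitely many such policies, so the assumptions persist when all costs at nodes of $V$ are lowered by a small $\zeta>0$. Hence $\mathcal T(z)=z+\zeta\mathbf 1$ for some $z$. Then $F$ has the form (5) with costs $g_i(u)+\sum_jp_{ij}(u)z_j-z_i\ge\zeta$, so $\mathcal T$ is in class (b). Here $z$ and $\zeta$ are not local data, and the relevant result is Theorem 3.

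### 3.2 The time-invariant prescribed-time control strategy

Let $\sigma(r)=\operatorname{sign}(r)\min\{1,\sqrt{|r|}\}$. Node $i$ holds a gain state $m_i$, with $m_i(0)\ge0$, and runs

$$\begin{aligned}
\dot x_i&=-\eta\,(1+m_i)\,\sigma(\hat x_i),\\
\dot m_i&=\eta\,\big(M_i^3\,\sigma(M_i-m_i)-\lambda m_i\big),\\
M_i&=\max\Big\{H(\kappa_i+|x_i|)^4,\ \max_{j\in\mathcal N^1(i)}m_j\Big\},
\end{aligned}\tag{6}$$

where $\eta>0$ and $\lambda\ge0$ are constants. The vector field is continuous, so continuously differentiable solutions exist. We do not assume uniqueness. All statements concern every maximal solution.

**Lemma 1.** *Under Assumption 1, solutions of (6) exist on $[0,\infty)$, and $x(t)$ stays in every trapping box containing $x(0)$. If $R\ge\sup_t\|x(t)\|_\infty$, then*

$$0\le m_i(t)\le\max\big\{H(\bar\kappa+R)^4,\ e^{-\lambda\eta t}\|m(0)\|_\infty\big\}.\tag{7}$$

In Lemmas 2–4, Assumption 1 holds, time is scaled so that $\eta=1$, and $\bar t$ is a horizon with $\lambda\bar t\le1/2$. A *scale* is a number $N\in\{8,16,32,\dots\}$. Put

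$$c_N=H^{-1}(N)\le N/8,\qquad I_i^N=B_i^{N^2}(c_N),\qquad \epsilon_N=Ne^{-N}.$$

**Definition 2.** Node $i$ is *$N$-quiet at time $t$* if every $j\in\mathcal N^{N^2}(i)$ satisfies $\kappa_j\le c_N$ and $|x_j(s)|\le c_N$ for all $s\in[0,t]$. Here $\kappa_j\ge1$ is the parameter used in (6).

A node that is $N$-quiet at some time is $N$-quiet at all earlier times. The next lemma shows that any other node soon has a large gain.

**Lemma 2.** *If $i$ is not $N$-quiet at time $t$, then $m_i(s)\ge N^4/8$ for all $s\in[t+9N^{-3},\bar t]$.*

Define $\Psi(d)=\int_0^d dr/\sigma(r)$. It equals $2\sqrt d$ for $d\le1$ and $d+1$ for $d\ge1$. It is increasing and concave with $\Psi(0)=0$, hence subadditive. It bounds the time needed for one step of value iteration.

**Lemma 3.** *Suppose that $x_l(s)\in B_l^k(c)$ for all $l\in\mathcal N^1(j)$ throughout a time interval. On that interval, $d(s)=\operatorname{dist}(x_j(s),B_j^{k+1}(c))$ is nonincreasing, $\Psi(d)\le2c+1$, and*

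$$\tfrac{d}{ds}\Psi(d(s))\le-(1+m_j(s))\quad\text{whenever }d(s)>0.\tag{8}$$

The following lemma is the central step. It shows that quiet nodes follow value iteration at all scales within one bounded time.

**Lemma 4.** *Let $N_0$ be a scale. Suppose that, for every scale $N\ge N_0$,*

$$|I_i^N|\le\epsilon_N\quad\text{whenever $i$ is $N$-quiet at some time}.\tag{9}$$

*If $N\ge N_0$ and $i$ is $N$-quiet at a time $t\in[N_0^2(2c_{N_0}+1)+58,\ \bar t]$, then $x_i(t)\in I_i^N$.*

We can now state the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and take $\eta=256/T_p$ and $\lambda\in[0,1/512]$ in (6). Then $x^*$ is the only fixed point of $\mathcal T$. For all $x(0)\in\mathbb R^n$ and $m(0)\ge0$, every solution is bounded and satisfies*

$$x(t)=x^*\qquad\text{for all }t\ge0.98\,T_p.\tag{10}$$

*Moreover, $x^*$ is Lyapunov stable for the $x$-dynamics, uniformly in $m(0)$.*

*Proof.* Scale time so that $\eta=1$, and take $\bar t=256$ and $N_0=8$. Assumption 2, with $c=c_N$ and $k=N^2$, gives (9). Since $c_8=1$, Lemma 4 applies at $t=192+58=250$.

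By Lemma 1 the solution is bounded, and $c_N\to\infty$. So for all large $N$, every node is $N$-quiet at time 250 and $x^*\in[-c_N,c_N]^n$. Then $x_i(250)$ and $x_i^*$ both lie in $I_i^N$, whose length is at most $\epsilon_N$. Letting $N\to\infty$ gives $x(250)=x^*$. This holds for every fixed point, which proves uniqueness. Forward time shifts of solutions are solutions, so $x(t)=x^*$ for all $t\ge250$. As $250/256<0.98$, (10) follows.

For stability, fix $c>\max\{\bar\kappa,\|x^*\|_\infty\}$ and an open neighborhood $U\subseteq(-c,c)^n$ of $x^*$. By (3), $B^k(c)\subseteq U$ for some $k$. For $\delta>0$, define

$$Q^0=[-c,c]^n,\qquad Q_i^{l+1}=\Pi_c\big(\mathcal T_i(Q^l)+[-\delta,\delta]\big).$$

By induction these boxes are nested and contain $x^*$. By uniform continuity, $Q^k\to B^k(c)$ as $\delta\to0$, so $Q^k\subseteq U$ for small $\delta$. Since $Q^{k+1}\subseteq Q^k\subseteq(-c,c)^n$, no clipping occurs in forming $Q^{k+1}$. Thus $\mathcal T(Q^k)+[-\delta,\delta]^n\subseteq Q^k$. So $Q^k$ is a trapping box with $x^*$ in its interior, and it is invariant by Lemma 1. ∎

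**Remark 3.** The strategy needs no restart. Suppose that the weights or the graph change, the assumptions still hold, and each node uses its current $\kappa_i$. Then the new fixed point is reached within $0.98\,T_p$ of the change. If $\lambda>0$, large transient gains are also forgotten: applying (7) after settling gives $\limsup_t m_i(t)\le H(\bar\kappa+\|x^*\|_\infty)^4$.

### 3.3 The control strategy without local parameters

Suppose now that the nodes do not know the numbers $\kappa_i$. For classes (a)–(c), the following strategy uses no more prior information than (2).

**Theorem 3.** *Let Assumptions 1 and 2 hold. Run (6) with $\lambda=0$ and with $1$ in place of every $\kappa_i$, and put $\tau_0=3H(\bar\kappa)^3+58$. Every solution with $m(0)\ge0$ has the following properties.*

1. *For constant $\eta$, $x(t)=x^*$ for all $t\ge\tau_0/\eta$.*
2. *If $\eta$ is replaced by $\bar\eta(t)$, then $x(t)=x^*$ for all $t\ge T_p^*$, where $T_p^*<T_p$ is defined by $\int_0^{T_p^*}\bar\eta=\tau_0$. Both right-hand sides in (6) vanish identically from some time before $T_p$.*

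*These settling bounds are independent of the initial state. For given $H$, they depend on the graph and the operator only through $\bar\kappa$.*

*Proof.* Take $\eta=1$, and let $N_0$ be the least scale with $N_0\ge H(\bar\kappa)$. For $N\ge N_0$ we have $c_N\ge\bar\kappa$, so (3) gives $|I_i^N|\le\epsilon_N$ at every node. Also

$$N_0^2(2c_{N_0}+1)\le\tfrac38N_0^3\le3H(\bar\kappa)^3.$$

Since $\lambda=0$, the horizon $\bar t$ is arbitrary. Lemma 4 and the limit $N\to\infty$ give the first claim, as in Theorem 2.

Next we show that $m$ becomes constant. Fix $i$. Let $A$ be the largest of the numbers $m_j(\tau_0)$ and $H(1+|x_j^*|)^4$ over $j\in\mathcal N^n(i)$. The proof of (7), restricted to this set, gives $m_j(t)\le A$ on it for $t\ge\tau_0$. At a node attaining $A$ we have $M_j=A$, so $\dot m_j\ge\sigma(A-m_j)$. Thus $m_j$ reaches $A$ in finite time and stays there. The same argument passes along a path, one node at a time, back to $i$.

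Finally, $\tau=\int_0^t\bar\eta$ maps $[0,T_p)$ onto $[0,\infty)$ and turns the time-varying system into the one with $\eta=1$. This proves the second claim. ∎

## 4 Examples

The comparisons below are analytical. Two of them use DBMC with one source and two further nodes:

$$\mathcal T_1(x)=\min\{b,x_2+\zeta\},\qquad\mathcal T_2(x)=\min\{b,x_1+\zeta\},\tag{11}$$

where $b,\zeta>0$ and $x^*=(b,b)$.

### 4.1 Comparison of the gains

Take $b=\zeta=1$ and $x(0)=(-R,-R)$ with $R\ge2$. The larger coordinate has residual at least $-1$. Under (2), it therefore grows at rate at most $(\beta_1+\beta_2)\bar\eta(t)$, and so

$$\frac{R}{\beta_1+\beta_2}\le\int_0^{T_p^*}\bar\eta\le\gamma T_p+2(1+h)\ln\frac{T_p}{T_p-T_p^*}.$$

Thus $T_p-T_p^*$ is exponentially small in $R$, and $\bar\eta(T_p^*)$ is exponentially large. In Theorem 2 the margin is at least $0.02\,T_p$. The box $[-R,2]^2$ is trapping, so for $H(c)=8c^2$ and $m(0)=0$, (7) bounds the gain states by $O(R^8)$.

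### 4.2 The role of the gain state

Consider the SSP problem on nodes $a_0,a_1,b_1,\dots,a_K,b_K$ given by

$$\mathcal T_{a_0}=2+2^{K+3},\qquad\mathcal T_{a_k}=1+\min\{x_{b_k},\tfrac12x_{a_{k-1}}\},\qquad\mathcal T_{b_k}=1+x_{a_k}.$$

Its fixed point has $x^*_{a_k}=2+2^{K+3-k}>8$. Theorem 2 applies with all $\kappa_i=1$. The nodes $b_k$ have identical local data.

**Proposition 1.** *Suppose that a strategy satisfies $\dot x_i\hat x_i\le0$ at every node, and that $\dot x_{b_k}=\Phi(x_{b_k},x_{a_k})$ for one continuous $\Phi$ independent of $k$ and $K$. Then its worst-case settling time is at least $K/C$, where $C=1+\max_{[5,8]^2}|\Phi|$.*

*Proof.* Start $a_0$ at its stationary value and all other nodes at 0. Let $s_k$ be the first time at which $x_{a_k}\ge8$, so that $s_0=0$. We may assume that all $s_k$ are finite.

By the sign condition, $x_i(t)\le\max\{x_i(0),\max_{s\le t}\mathcal T_i(x(s))\}$. Hence $x_{a_k}\le5$ and $x_{b_k}\le6$ on $[0,s_{k-1}]$. For the same reason, $x_{b_k}$ must reach 7 by time $s_k$. When $x_{b_k}\in[6,7]$ and $\dot x_{b_k}>0$ before $s_k$, the sign condition gives $x_{a_k}\in[5,8]$, so the speed is at most $C$. Therefore $s_k-s_{k-1}\ge1/C$. ∎

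### 4.3 The role of the local parameter

For (11), let each node have an auxiliary state $\xi_i\in\mathbb R^r$ and run

$$(\dot x_i,\dot\xi_i)=\Phi(\hat x_i,x_i,\xi_i,x_j,\xi_j),\qquad\{i,j\}=\{1,2\}.$$

**Proposition 2.** *Let $\Phi$ be continuous and independent of $b$ and $\zeta$, with first component zero when $\hat x_i=0$. Start both nodes at $(1,\xi_0)$, and suppose that no solution escapes in finite time for any $b,\zeta>0$. Then, for $b=2$, no settling time is valid for all $\zeta>0$ and all solutions.*

*Proof.* We use the following convergence theorem (Hartman 1964, Chapter II, Theorem 3.2). Suppose that continuous vector fields converge uniformly on compact sets. Then maximal solutions from a common point have a subsequence converging to a maximal solution of the limit equation, uniformly on compact subsets of its interval of existence.

Symmetric solutions satisfy $(\dot x,\dot\xi)=\Phi(\max\{x-b,-\zeta\},x,\xi,x,\xi)$. Take $b=2$ and let $\zeta\to0$. Every solution of the limit equation from $(1,\xi_0)$ has $x\equiv1$ and zero residual. It is therefore also a solution for $b=\zeta=1$, so it cannot escape in finite time. For any $T$, along a subsequence, $x(T)\to1\ne2$. ∎

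## 5 Conclusions

Trapping boxes and a locally known geometric rate for clipped value iteration suffice for exact prescribed-time stabilization by continuous, time-invariant, distributed feedback. For operators with these properties, this answers the question of Mo et al. (2026). For GABF itself, it removes the common clock, the diverging gain and the Lipschitz assumption, and it makes the settling margin uniform.

The price is one extra transmitted scalar and one local parameter per node. The gains are bounded along each solution but can be very large, and we have not optimized the constants or exponents. The results concern exact continuous-time dynamics. They make no claim about noise, delays or the cost of discretization.

## References

Aldana-López, R., Gómez-Gutiérrez, D., Jiménez-Rodríguez, E., Sánchez-Torres, J. D. & Loukianov, A. G. (2019). On predefined-time consensus protocols for dynamic networks. arXiv:1910.08450.

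Arefizadeh, S., Garg, K. & Nedić, A. (2026). On fixed-time stability of continuous dynamics for non-monotone variational inequalities. arXiv:2606.21573.

Bertsekas, D. P. (1983). Distributed asynchronous computation of fixed points. *Math. Program.* 27.

Bertsekas, D. P. & Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Bhat, S. P. & Bernstein, D. S. (2000). Finite-time stability of continuous autonomous systems. *SIAM J. Control Optim.* 38.

Borkar, V. S. & Soumyanath, K. (1997). An analog scheme for fixed point computation. I. Theory. *IEEE Trans. Circuits Syst. I* 44.

De La Vega, N. & Farahmand, A.-m. (2026). Implicit-Euler value iteration: long-horizon planning via stable integration of the Bellman residual flow. arXiv:2612.12052.

Hartman, P. (1964). *Ordinary Differential Equations*. Wiley.

Li, Z., Ren, W., Liu, X. & Fu, M. (2013). Consensus of multi-agent systems with general linear and Lipschitz nonlinear dynamics using distributed adaptive protocols. *IEEE Trans. Autom. Control* 58.

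Miller, J., Bianchi, M. & Dörfler, F. (2025). Convergence and robustness bounds for distributed asynchronous shortest-path. arXiv:2507.07263.

Mo, Y., Dasgupta, S. & Beal, J. (2022). Stability and resilience of distributed information spreading in aggregate computing. *IEEE Trans. Autom. Control*.

Mo, Y., Qin, J. & Dasgupta, S. (2026). Fully distributed singularity-free prescribed-time stabilization of the continuous-time generalized adaptive Bellman-Ford algorithm. arXiv:2607.26424.

Mo, Y. & Wang, H. (2024). The distributed biased min-consensus protocol revisited: pre-specified finite time control strategies and small-gain based analysis. arXiv:2405.08599.

Orlov, Y. (2022). Time space deformation approach to prescribed-time stabilization: synergy of time-varying and non-Lipschitz feedback designs. *Automatica* 144.

Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Trans. Autom. Control* 57.

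Yates, R. D. (1995). A framework for uplink power control in cellular radio systems. *IEEE J. Sel. Areas Commun.* 13.

Zhang, Y. & Li, S. (2017). Distributed biased min-consensus with applications to shortest path planning. *IEEE Trans. Autom. Control* 62.

## Appendix

**Proof of Theorem 1.** Fix $c\ge1$ and let $k_0=\lceil2c^2\rceil\le3c^2$. Call $(i,k)$ *admissible* if $\kappa_j\le c$ for all $j\in\mathcal N^k(i)$. In that case $\zeta_i\ge1/c$. If $(i,k+1)$ is admissible, so is $(j,k)$ for every $j\in\mathcal N^1(i)$. We prove that admissible pairs satisfy

$$|B_i^k(c)|\le2c\exp\Big(-\frac{\max\{0,k-k_0\}}{2c^2}\Big).\tag{12}$$

This implies (3), because the right side is at most

$$2c\,e^{-(k-k_0)/(8c^2)}\le2c\,e^{3/8}e^{-k/(8c^2)}\le8c^2e^{-k/(8c^2)}.$$

For $k\le k_0$, (12) is trivial. All inductions below run over admissible pairs.

*Class (a).* Take any $R>0$ with $-R$ below all source values. Then $\mathcal T(-R\mathbf 1)>-R\mathbf 1$. In order of hop distance from $S$, choose $v_i>\max\{R,f_i(v_j,w_{ij})\}$. Here $j$ is a neighbor one hop closer to $S$, and $v_j$ is the source value if $j\in S$. Then $\mathcal T(v)<v$, so $\prod_i[-R,v_i]$ is trapping by monotonicity.

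Write $B_i^k(c)=[l_i^k,u_i^k]$. We adapt the rising-minimum argument of Mo et al. (2022) to show that

$$l_i^k\ge\min\{u_i^k,\,-c+k/c\}.$$

This holds for $k=0$. For the step, let $j$ attain the minimum in $\mathcal T_i(l^k)$. If $j\in S$ or $l_j^k=u_j^k$, then $\mathcal T_i(l^k)\ge\mathcal T_i(u^k)$, so $l_i^{k+1}=u_i^{k+1}$. Otherwise $l_j^k\ge-c+k/c$, and progressiveness gives $l_i^{k+1}\ge\min\{c,-c+(k+1)/c\}$. As $u_i^{k+1}\le c$, the claim follows. Hence $l_i^k=u_i^k$ for $k\ge k_0$.

*Class (b).* Work in the coordinates $y=x-z$, and let $y^*$ be a fixed point of $F$. If $\min_iy_i^*=-a<0$, then $y^*\ge F(-a\mathbf 1)>-a\mathbf 1$, a contradiction. So $y^*\ge0$, and $y^*\ge F(0)>0$. For $\Lambda>1$, (4) with $\theta=1/\Lambda$ and $y=\Lambda y^*$ gives

$$F_i(\Lambda y^*)\le\Lambda y_i^*-(\Lambda-1)\zeta_i.$$

Thus $\prod_i[-R,\Lambda y_i^*]$ is trapping for all $R>0$ and $\Lambda>1$.

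Write $B_i^k(c)-z_i=[l_i^k,u_i^k]$. For an admissible pair, the clipping interval $[-c-z_i,c-z_i]$ contains 0 and lies in $[-2c,2c]$. Induction with the first inequality in (4) gives $l_i^k\ge\min\{0,-2c+k/c\}$. Hence $0\le l_i^k\le u_i^k\le2c$ for $k\ge k_0$.

Put $\theta_k=1-(1-\frac1{2c^2})^{k-k_0}$. We claim that $l_i^k\ge\theta_ku_i^k$ for $k\ge k_0$. This holds at $k_0$, where $\theta_k=0$. For the step, coordinates outside $\mathcal N^1(i)$ do not affect $F_i$ and may be set to zero. Since $F_i(u^k)\ge0$, we have $u_i^{k+1}=\min\{c-z_i,F_i(u^k)\}$. By (4) and $u_i^{k+1}\le2c$,

$$F_i(l^k)\ge F_i(\theta_ku^k)\ge\theta_ku_i^{k+1}+\frac{1-\theta_k}{c}\ge\theta_{k+1}u_i^{k+1}.$$

The right side is at most $c-z_i$, so the bound survives clipping. This proves the claim. Thus $u_i^k-l_i^k\le2c(1-\theta_k)$, which gives (12).

*Class (c).* The box $[-R,R]^n$ is trapping once $R\zeta_i>|\mathcal T_i(0)|$ for all $i$. Since $\Pi_c$ is nonexpansive and $\mathcal T_i$ depends only on $\mathcal N^1(i)$, induction gives $|B_i^k(c)|\le2c\,e^{-k/c}$. This implies (12). ∎

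**Proof of Lemma 1.** Since $M_i\ge\max\{1,m_i\}$, we have $\dot m_i\ge-\eta\lambda m_i$, so $m_i\ge0$. On the upper $i$-th face of a trapping box, $\hat x_i>0$ and hence $\dot x_i<0$. On the lower face, $\dot x_i>0$. So $x$ cannot leave the box.

Let $\bar m=\max_im_i$. When $\bar m>H(\bar\kappa+R)^4$, every maximizing node has $M_i=m_i$. The upper right derivative of $\bar m$ is then $-\eta\lambda\bar m$, which gives (7). The solution is bounded and therefore global. ∎

**Proof of Lemma 2.** Assume $t+9N^{-3}\le\bar t$, since otherwise there is nothing to prove. Put $\mu_j(s)=e^{\lambda s}m_j(s)$ and $W_j(s)=e^{\lambda s}M_j(s)$. Then $W_j\ge H(\kappa_j+|x_j|)^4$, and $W_j\ge\mu_l$ for all $l\in\mathcal N^1(j)$.

Since $M_j\ge1$ and $0\le m_j\le M_j$, we have $M_j\sigma(M_j-m_j)\ge M_j-m_j$. On $[0,\bar t]$ it follows that

$$\dot\mu_j\ge e^{-2\lambda s}W_j^2(W_j-\mu_j)\ge\tfrac14W_j^2(W_j-\mu_j)\ge0.$$

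This yields the following rule.

(∗) If $0<b<a$ and $W_j\ge a$ on a subinterval of $[0,\bar t]$ of length $4/(ab)$, then $\mu_j\ge a-b$ from the end of that interval onward.

Indeed, otherwise $\mu_j<a-b$ and $\dot\mu_j\ge a^2b/4$ throughout the interval. Then $\mu_j$ would increase by at least $a$, a contradiction.

As $i$ is not $N$-quiet at $t$, there are $j\in\mathcal N^{N^2}(i)$ and $t'\le t$ with $\kappa_j>c_N$ or $|x_j(t')|>c_N$. We claim that $\mu_j(t'+N^{-4})\ge N^4/2$. Suppose not. On $[t',t'+N^{-4}]$ we then have $|\dot x_j|\le1+\mu_j\le N^4$, so $x_j$ moves by at most 1. Since $\kappa_j\ge1$, in either case $\kappa_j+|x_j|\ge c_N$ on this interval, and so $W_j\ge N^4$. Rule (∗) with $a=N^4$ and $b=N^4/2$ needs only the time $8N^{-8}\le N^{-4}$. This contradiction proves the claim.

Take a path from $i$ to $j$ with at most $N^2$ edges, and traverse it backward from $j$. At step $\ell=0,1,\dots$, apply (∗) with $b=N^2/4$ and $a=N^4/2-\ell b\ge N^4/4$. Each step takes at most $64N^{-6}$. Hence $\mu_i\ge N^4/4$ from time $t+65N^{-4}\le t+9N^{-3}$ onward. Finally, $m_i\ge e^{-1/2}\mu_i\ge\mu_i/2$ on $[0,\bar t]$. ∎

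**Proof of Lemma 3.** Write $B_j^{k+1}(c)=[a,b]\subseteq[-c,c]$. Since $\mathcal T_j$ depends only on $\mathcal N^1(j)$, the hypothesis gives $\Pi_c(\mathcal T_j(x(s)))\in[a,b]$. It also gives $|x_j(s)|\le c$, so $d\le2c$ and $\Psi(d)\le2c+1$.

If $x_j(s)>b$, then $b<c$, and therefore $\mathcal T_j(x(s))\le b$. Thus $\hat x_j\ge d$ and $\dot d\le-(1+m_j)\sigma(d)$. The case $x_j(s)<a$ is symmetric. This proves (8). Since $d$ is continuous and decreases wherever it is positive, it is nonincreasing. ∎

**Proof of Lemma 4.** Define

$$t_{N_0}=N_0^2(2c_{N_0}+1),\qquad\Delta_N=3\sqrt{\epsilon_N}+14N^{-3},\qquad t_{2N}=t_N+4N^2\Delta_N.$$

Summing over all scales gives

$$\sum_N4N^2\Delta_N=\sum_N12N^{5/2}e^{-N/2}+\sum_N\frac{56}{N}<44+14=58.$$

In the first sum on the right, the terms $N=8$ and $N=16$ are below 39.8 and 4.13, and the rest total less than 0.01. It therefore suffices to prove the following statement for every scale $N\ge N_0$.

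$P(N)$: if a node $i$ is $N$-quiet at a time $t\in[t_N,\bar t]$, then $x_i(t)\in I_i^N$.

We treat the base case and the induction step together, with these parameters.

- For $P(N_0)$, take $c=c_{N_0}$, $D=N_0^2$ and $s_k=k(2c+1)$.
- For $P(2N)$, assuming $P(N)$, take $c=c_{2N}$, $D=4N^2$ and $s_k=t_N+k\Delta_N$.

Let $i$ be quiet, at the scale being proved, at a time $t\in[s_D,\bar t]$. We show by induction on $k=0,\dots,D$ that

$$x_j(s)\in B_j^k(c)\qquad\text{for all }j\in\mathcal N^{D-k}(i),\ s\in[s_k,t].\tag{13}$$

The case $k=0$ follows from quietness, and $k=D$ is the desired conclusion.

Assume (13) for some $k<D$, and let $j\in\mathcal N^{D-k-1}(i)$. Since $\mathcal N^1(j)\subseteq\mathcal N^{D-k}(i)$, Lemma 3 applies to $j$ on $[s_k,t]$. It remains to show that $d(s_{k+1})=0$. In the base case this follows from (8) and $\Psi(d)\le2c+1$.

In the induction step, suppose that $d(s_{k+1})>0$. Then $d>0$ on all of $[s_k,s_{k+1}]$. Put $s'=s_k+3\sqrt{\epsilon_N}$. By subadditivity and (8),

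$$\Psi\big(d(s_k)-d(s')\big)\ge\Psi(d(s_k))-\Psi(d(s'))\ge3\sqrt{\epsilon_N}>\Psi(\epsilon_N).$$

Hence $|x_j(s')-x_j(s_k)|>\epsilon_N$. If $j$ were $N$-quiet at $s'$, it would also be $N$-quiet at $s_k$. By $P(N)$, both values would then lie in $I_j^N$, contradicting (9). So $j$ is not $N$-quiet at $s'$.

By Lemma 2, $m_j\ge N^4/8$ on $[s'+9N^{-3},s_{k+1}]$, an interval of length $5N^{-3}$. By (8), $\Psi(d)$ decreases on this interval by more than $5N/8$. But

$$\Psi(d)\le2c_{2N}+1\le N/2+1\le5N/8,$$

which is a contradiction. Thus $d(s_{k+1})=0$, and both inductions are complete. ∎
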